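# TYPICAL LIPSCHITZ STABILITY IN LINEAR SEMI-INFINITE OPTIMIZATION VIA ROUGH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nürnberger condition characterizes the Lipschitz stability of canonically perturbed linear semi-infinite problems in $\mathbb R^n$. It can fail on open sets of $C^2$ right-hand sides. We show that the situation is reversed below smoothness two. Let the coefficients be Lipschitz, and add to the right-hand side a Gaussian field of Matérn type and order $s\in(0,2)$. Then, almost surely and for almost every objective, a solvable problem with a Slater point has exactly $n$ active constraints and satisfies the condition. On bounded sets of uniformly well-posed data, the Lipschitz modulus exceeds $L$ on a set of measure $O(L^{s-2}\sqrt{\log L})$, and the exponent is optimal for every $s$. For analytic data and a mean of class $C^s$ we also treat prescribed objectives. In particular, on a compact connected analytic manifold, such a random function almost surely has a strongly unique and Lipschitz stable best uniform approximation from any given finite-dimensional space of analytic functions. No Haar condition is needed.

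**Mathematics Subject Classification.** 90C34, 90C31, 49J53, 41A52, 60G15.

**Keywords and phrases.** Linear semi-infinite programming, Nürnberger condition, Lipschitz modulus, Gaussian fields, Tchebycheff approximation.

## 1. INTRODUCTION

This paper studies how often the solution of a linear semi-infinite problem is a Lipschitz function of the data, and how large its Lipschitz modulus tends to be. The starting point is the work of Cánovas, Hantoute, López and Parra [8]. Their estimates of the modulus rest on the *extended Nürnberger condition* (ENC). They verify it in Tchebycheff approximation under the Haar condition, and they ask how typical it is ([8], Sects. 5.1 and 5.2). Their Example 5.2 shows that it need not be typical for nonlinear constraints. We therefore consider the linear model, in $\mathbb R^n$,

$$P(c,b):\qquad \operatorname{Inf}\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t,x\rangle\le b_t,\quad t\in T.\tag{1.1}$$

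Here $T$ is a compact metric space, $t\mapsto a_t$ is a fixed continuous map, and the parameter $(c,b)\in\mathbb R^n\times C(T)$ has norm $\max\{\|c\|,\|b\|_\infty\}$. We write $\mathcal F(b)$ for the feasible set, $\mathcal F^*(c,b)$ for the optimal set, and $T_b(x)$ for the set of active indices at $x$. Put

$$\mathcal B:=\{b\mid \text{some }x^0\text{ has }\langle a_t,x^0\rangle<b_t\text{ for all }t\},\qquad \mathcal C:=-\operatorname{int}\operatorname{cone}\{a_t\mid t\in T\}.$$

Thus $b\in\mathcal B$ is the Slater condition. For such $b$, the objectives that make (1.1) solvable form a set which differs from $\mathcal C$ by a Lebesgue null set.

ENC holds at $x\in\mathcal F^*(c,b)$ if $b\in\mathcal B$ and $-c$ is not a nonnegative combination of fewer than $n$ vectors $a_t$, $t\in T_b(x)$. For (1.1) this is the condition of Nürnberger [18]. By [9], Theorem 16, it is equivalent to *strong Lipschitz stability*: $\mathcal F^*$ is single-valued and Lipschitz near $(c,b)$. The infimum of the local Lipschitz constants is the modulus $\operatorname{lip}\mathcal F^*(c,b)$, which we set equal to $+\infty$ when ENC fails. Formulae for it are given in [7,8]; see [6] for quadratic objectives.

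Earlier work on typical behavior points in two directions. For continuous data there are density and Baire category theorems on uniqueness and strong uniqueness [11,15,19], which carry no information about probabilities. For smooth data, solutions with fewer than $n$ active constraints persist under smooth perturbations [13]. Such *singular* problems are a classical difficulty of multivariate approximation [20], where Mairhuber's theorem [16] rules out Haar spaces of dimension greater than one.

We show that the dividing line is smoothness two. Let the right-hand side be $\beta=b^0+\xi$, where $b^0$ is fixed and $\xi$ is a Gaussian field of order $s\in(0,2)$ on $T\subset\mathbb R^d$ (Def. 2.2).

- If $a$ is Lipschitz, then almost surely on $\{\beta\in\mathcal B\}$ ENC holds for almost every $c\in\mathcal C$ (Thm. 4.1). The general form of this result shows that, for *every* model (1.1), ENC is prevalent among solvable problems with a Slater point (Cor. 4.1).
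- If $a$ is Lipschitz, the tail of the modulus is $O(L^{s-2}\sqrt{\log L})$, after averaging $c$ over a compact subset of $\mathcal C$ and imposing uniform norm and Slater bounds on $\beta$ (Thm. 4.2). The exponent cannot be improved for any $s$ (Prop. 4.1).
- If $T$ is a connected analytic manifold without boundary, $a$ is analytic and $b^0\in C^s$, then for *each* nonzero $c\in\mathcal C$ ENC holds almost surely on $\{\beta\in\mathcal B\}$ (Cor. 5.1). The same method gives almost sure strong uniqueness and Lipschitz stability in Tchebycheff approximation by analytic functions on such manifolds, and on convex bodies when $s<1$ (Thm. 6.1).

The third statement does not follow from the first. In approximation the objective is fixed, and for a fixed objective the conclusion is false if $b^0$ is rougher than the noise (Ex. 6.2).

The closest probabilistic results that we know concern $n=2$ and $a_t=(1,t)$, where (1.1) computes the convex minorant of $b$. See Groeneboom [12] for Brownian motion, and Sinai [23] and Molchan [17] for integrated ordinary and fractional Brownian motion. Molchan also uses Cameron–Martin shifts. Lower bounds for inactive slacks are a tool in the smoothed analysis of finite linear programs [2], and Theorem 3.1 is a counterpart for a continuum of constraints. The use of Alexandrov's theorem for almost every objective is known (see [4]). The modify-and-count argument of Section 5 is in the spirit of Burton and Keane [5].

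The paper is organized as follows. Section 2 contains the preliminaries. Section 3 estimates the slacks near the active indices. Section 4 deals with almost every objective and with the modulus, and Section 5 with a prescribed objective. Section 6 gives the application to approximation and examples on the role of the hypotheses.

## 2. NOTATION AND BASIC CONCEPTS

The spaces $\mathbb R^n$ and $\mathbb R^d$ carry the Euclidean norm, and $(\mathbb R^d)^k$ the maximum of the norms of the blocks. We write $|D|$ for cardinality, $\operatorname{vol}$ for Lebesgue measure, and $\overline B_r(z)$ for a closed ball. The letter $C$ denotes constants that may change from line to line. We omit routine verifications of measurability. For $M\ge1$ let

$$\mathcal B_M:=\{b\mid \|b\|_\infty\le M,\ \text{and some }x^0\text{ with }\|x^0\|\le M\text{ has }\langle a_t,x^0\rangle\le b_t-1/M\text{ for all }t\}.$$

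Every point of $\mathcal B$ is interior to some $\mathcal B_M$.

We also need the projection $p_b(y)$ of $y\in\mathbb R^n$ onto $\mathcal F(b)$. Accordingly, an *admissible objective* $f$ is either $\langle c,\cdot\rangle$ with $c\in\mathcal C$, or $f_y:=\frac12\|\cdot-y\|^2$. A *multiplier* for $(f,b)$ is a finite nonnegative measure $\mu$ on $T$ such that

$$\operatorname{supp}\mu\subset T_b(x),\qquad \nabla f(x)+\int a_t\,d\mu(t)=0\tag{2.1}$$

for some $x\in\mathcal F(b)$. Such an $x$ minimizes $f$ on $\mathcal F(b)$, and (2.1) then holds at every minimizer. When the multiplier is unique, $D(f,b)$ denotes its support. For linear $f$ we write $D(c,b)$.

**Lemma 2.1.** *Let $b\in\mathcal B$ and let $f$ be admissible.*

(i) *Minimizers and multipliers exist. They are uniformly bounded when $b\in\mathcal B_M$ and $c$ ranges over a compact subset of $\mathcal C$, or $y$ over a bounded set.*

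(ii) *If the multiplier is unique, the vectors $a_t$, $t\in D(f,b)$, are linearly independent.*

(iii) *If $(c,b)$ has a unique multiplier $\mu$ and $(c^r,b^r)\to(c,b)$, then any multipliers for $(c^r,b^r)$ converge weakly to $\mu$.*

*Proof.* For $c$ in a compact subset of $\mathcal C$ there is $\varepsilon>0$ such that all vectors $-c+\varepsilon e$, $\|e\|=1$, are nonnegative combinations of the $a_t$ with bounded total weight. Hence $\langle c,x\rangle\ge\varepsilon\|x\|-C\|b\|_\infty$ on $\mathcal F(b)$. This gives existence and boundedness of minimizers, which are clear for $f_y$.

The Karush–Kuhn–Tucker theorem ([10], Chap. 7) and Carathéodory's theorem provide a multiplier carried by linearly independent vectors. This also proves (ii). Every multiplier satisfies
$$\mu(T)/M\le\int(b_t-\langle a_t,x^0\rangle)\,d\mu=\langle\nabla f(x),x^0-x\rangle ,$$
which completes (i). For (iii), pass to the limit in (2.1) along subsequences, writing the support condition as $\int(b_t-\langle a_t,x\rangle)\,d\mu=0$. □

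**Definition 2.1.** The pair $(c,b)$ is *simple* if $b\in\mathcal B$ and there is $x\in\mathcal F(b)$ such that $D:=T_b(x)$ has $n$ elements, $(a_t)_{t\in D}$ is a basis, and $-c=\sum_{t\in D}\lambda_ta_t$ with all $\lambda_t>0$. In this case put
$$w(D):=\min_{\|e\|=1}\ \max_{t\in D}|\langle a_t,e\rangle|>0.$$

The next lemma is essentially contained in [7,9]. We include the short proof.

**Lemma 2.2.** *If $(c,b)$ is simple, then ENC holds, $x$ is a strongly unique minimizer, and $\operatorname{lip}\mathcal F^*(c,b)=1/w(D)$.*

*Proof.* ENC is immediate. For feasible $x'$,
$$\langle c,x'-x\rangle=\sum_{t\in D}\lambda_t|\langle a_t,x'-x\rangle|\ge w(D)\min_t\lambda_t\,\|x'-x\|,$$
which is strong uniqueness.

Fix $0<\varepsilon<w(D)$. For $t\in D$ take a neighborhood of $t$ on which $a$ stays within $\varepsilon$ of $a_t$. Let $x',x''$ solve $P(c',b')$ and $P(c'',b'')$, with both parameters close to $(c,b)$. By Lemma 2.1(iii), the neighborhood contains an active index $t'$ of $x'$ and an active index $t''$ of $x''$. Both $\langle a_{t'},x''-x'\rangle$ and $\langle a_{t''},x'-x''\rangle$ are at most $\|b'-b''\|_\infty$. Since $t\in D$ is arbitrary,
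$$(w(D)-\varepsilon)\|x'-x''\|\le\|b'-b''\|_\infty .$$

Conversely, let $e$ attain $w(D)$ and put $x'=x+\theta e$, $\theta\downarrow0$. The function $f_b^D$ of [8] has at $x'$ the value
$$\eta:=\max\Big\{\max_{t\in T}(\langle a_t,x'\rangle-b_t),\ \max_{t\in D}(b_t-\langle a_t,x'\rangle)\Big\}=\theta w(D)+o(\theta).$$
The point $x'$ is optimal for $b'_t:=\max\{\langle a_t,x'\rangle,b_t-\eta\}$, and $\|b'-b\|_\infty\le\eta$. □

We now describe the random model. Let $\xi$ be a centered Gaussian element of $C(T)$ with Cameron–Martin space $H$, let $b^0\in C(T)$, and put $\beta:=b^0+\xi$. Each $h\in H$ has an associated centered normal variable $W(h)$, linear in $h$ and of variance $\|h\|_H^2$. The Cameron–Martin formula [3] states that, for Borel $E\subset C(T)$,

$$\mathbb P(\beta\in E)=\mathbb E\big[\mathbf 1_E(\beta+h)\,e^{-W(h)-\|h\|_H^2/2}\big].\tag{2.2}$$

In particular,

$$\mathbb P\big(|W(h)|\le\Gamma,\ \beta+h\in E\big)\le e^{\Gamma+\|h\|_H^2/2}\,\mathbb P(\beta\in E).\tag{2.3}$$

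Put $\langle\omega\rangle:=(1+\|\omega\|^2)^{1/2}$. The Sobolev space $H^{s+d/2}(\mathbb R^d)$ has the norm given by $\|\varphi\|_{(s)}^2:=\int|\hat\varphi(\omega)|^2\langle\omega\rangle^{2s+d}d\omega$. A change of variables gives

$$\|\varphi((\cdot-z)/r)\|_{(s)}\le r^{-s}\|\varphi\|_{(s)},\qquad 0<r\le1.\tag{2.4}$$

**Definition 2.2.** (a) For $T\subset\mathbb R^d$, the field $\xi$ has *order $s$* if $H$ is the space of restrictions to $T$ of $H^{s+d/2}(\mathbb R^d)$, with a norm equivalent to the quotient norm.

(b) For general $T$, the field is *$s$-rough* if $H$ is dense in $C(T)$ and there are a continuous map $\pi:T\to\mathbb R^d$ and $\ell\ge1$ such that
$$\|a_t-a_{t'}\|\le\ell\rho(t,t'),\qquad\text{where }\rho(t,t'):=\|\pi(t)-\pi(t')\|,$$
and such that $\varphi\circ\pi\in H$, with $\|\varphi\circ\pi\|_H\le C\|\varphi\|_{(s)}$, for all $\varphi\in H^{s+d/2}(\mathbb R^d)$.

If $a$ is Lipschitz, a field of order $s$ is $s$-rough, with $\pi$ the identity. The standard example is the Matérn field, the stationary field with spectral density $\langle\omega\rangle^{-2s-d}$. Its paths are of class $C^\alpha$ for all $\alpha<s$. For $\alpha\le1$, $C^\alpha$ means $\alpha$-Hölder. For $1<\alpha<2$ it means the restriction of a function with $(\alpha-1)$-Hölder gradient.

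Unless otherwise stated, $0<s<2$. We put $r_j:=2^{-j}$ and fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\overline B_{1/4}(0)$ and vanishes outside $\overline B_{1/2}(0)$.

## 3. THE SLACKS NEAR THE ACTIVE INDICES

### 3.1. A lower estimate at all scales

In this subsection $\xi$ is $s$-rough and $b^0\in C(T)$ is arbitrary. The first lemma uses a standard differentiability argument (compare [21]).

**Lemma 3.1.** *For each admissible $f$, almost surely on $\{\beta\in\mathcal B\}$ the multiplier for $(f,\beta)$ is unique.*

*Proof.* The optimal value $v$ is a convex function on $\mathcal B$, and $-\mu$ is a subgradient for every multiplier $\mu$. Choose nonzero $h_i\in H$ forming a dense sequence in $C(T)$. If $b$ has two multipliers, some function $\theta\mapsto v(b+\theta h_i)$ is not differentiable at $0$. On each line parallel to $h_i$ this occurs at only countably many points. Since $\xi$ is the sum of $W(h_i)h_i/\|h_i\|_H^2$ and an independent remainder, the event is null. □

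Let $S(f,r,\eta)$ be the set of $b\in\mathcal B$ that have a unique multiplier and a minimizer $x$ with
$$b_t-\langle a_t,x\rangle\ge\eta\quad\text{whenever}\quad\rho(t,D(f,b))\ge r.$$
Here $\rho(t,\emptyset):=+\infty$.

**Theorem 3.1.** *There is a constant $C$, independent of $f$ and $b^0$, such that for all $\eta>0$ and $0<r\le1/2$,*

$$\mathbb P\big(\beta\in\mathcal B\setminus S(f,r,\eta)\big)\le C\,\eta\,r^{-s}\sqrt{\log(1/r)}.\tag{3.1}$$

*Proof.* We may assume $\eta r^{-s}\le1$. Write $S:=S(f,r,\eta)$. Partition $\mathbb R^d$ into half-open cubes $Q$ of diameter $r/4$ and centers $z_Q$. Let $\mathcal Q$ range over the families of at most $n$ cubes meeting $\pi(T)$. There are at most $Cr^{-dn}$ such families.

Let $A_{\mathcal Q}$ consist of those $b\in\mathcal B$ with a unique multiplier for which $\mathcal Q$ is exactly the family of cubes meeting $\pi(D(f,b))$. By Lemmas 2.1(ii) and 3.1, these sets partition $\mathcal B$ up to a null set. Define
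$$h_{\mathcal Q}(t):=\prod_{Q\in\mathcal Q}\Big(1-\chi\Big(\frac{\pi(t)-z_Q}{r}\Big)\Big).$$
On expanding the product we obtain a constant and at most $2^n$ translated dilates of functions from a bounded set of test functions. So (2.4) gives $\|h_{\mathcal Q}\|_H\le Cr^{-s}$.

Take $b\in A_{\mathcal Q}$, with minimizer $x$, multiplier $\mu$ and support $D$. The function $h_{\mathcal Q}$ is nonnegative, vanishes on $D$, and equals $1$ where $\rho(t,D)\ge r$. Hence $x$ and $\mu$ satisfy (2.1) for $b+\eta h_{\mathcal Q}$. The active set at $x$ has not grown, so $\mu$ is still the only multiplier. Thus
$$b+\eta h_{\mathcal Q}\in A_{\mathcal Q}\cap S.$$
Put $W^*:=\max_{\mathcal Q}|W(h_{\mathcal Q})|$. By (2.2) and $e^{-u}\ge1-u$,
$$\mathbb P(\beta\in A_{\mathcal Q}\cap S)\ge\mathbb E\big[\mathbf 1_{A_{\mathcal Q}}(\beta)\,(1-\eta W^*-C\eta^2r^{-2s})\big].$$
Summation over $\mathcal Q$ bounds the left side of (3.1) by $\eta\,\mathbb EW^*+C\eta^2r^{-2s}$. The usual estimate for a maximum of normal variables gives $\mathbb EW^*\le Cr^{-s}\sqrt{\log(1/r)}$. □

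**Corollary 3.1.** *Fix $c\in\mathcal C$ and $\sigma>s$. Almost surely, if $\beta\in\mathcal B$ and $\mathcal F^*(c,\beta)=\{x\}$, then $T_\beta(x)=D:=D(c,\beta)$, and there is $\kappa>0$ with*

$$\beta_t-\langle a_t,x\rangle\ge\kappa\,\rho(t,D)^\sigma,\qquad t\in T.\tag{3.2}$$

*In particular, almost surely on $\{\beta\in\mathcal B\}$, the equality $|D(c,\beta)|=n$ implies that $(c,\beta)$ is simple.*

*Proof.* Apply (3.1) with $r=r_j$ and $\eta=r_j^\sigma$. The Borel–Cantelli lemma gives (3.2). An active index $t$ therefore has $a_t=a_{t'}$ for some $t'\in D$. Moving the mass of $t'$ to $t$ gives a multiplier, so $t=t'$. Finally, $|D|=n$ forces the minimizer to be unique. □

### 3.2. An upper estimate at many scales

In this subsection $T\subset\mathbb R^d$, $\xi$ has order $s$, and $b^0\in C^s$. The active indices are selected by the field, which may oscillate unusually fast there. We show that no point is exceptional at most scales.

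Put $m:=1$ if $s<1$ and $m:=2$ if $s\ge1$, so that $m>s$. Fix an integer $\Lambda\ge2$ and set $\kappa:=1/\Lambda$. For $t\in T$, let $\mathcal N_j(t)$ be the set of signed measures
$$\nu=\alpha\delta_p+(1-\alpha)\delta_q-\delta_u$$
with $\alpha\in[0,1]$, $p,q,u\in T\cap\overline B_{\Lambda r_j}(t)$ and $\|\alpha p+(1-\alpha)q-u\|\le\Lambda r_j^m$. Introduce the grids and bumps
$$G_j:=\frac{\kappa r_j}{16\sqrt d}\,\mathbb Z^d,\qquad \psi_{j,z}(t):=r_j^s\,\chi\Big(\frac{4(t-z)}{\kappa r_j}\Big),\quad z\in G_j.$$
Every point of $\mathbb R^d$ is within $\kappa r_j/16$ of $G_j$. The bump $\psi_{j,z}$ equals $r_j^s$ on $\overline B_{\kappa r_j/16}(z)$ and vanishes outside $\overline B_{\kappa r_j/8}(z)$. By (2.4), its norm in $H$ is bounded independently of $j$ and $z$. Define
$$Y_j(t):=\max\Big\{\sup_{\nu\in\mathcal N_j(t)}r_j^{-s}\Big|\int\beta\,d\nu\Big|,\ \ \max_{z\in G_j\cap\overline B_{\Lambda r_j}(t)}|W(\psi_{j,z})|\Big\}.$$

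**Lemma 3.2.** *There is a constant $\Gamma_\Lambda$ such that, almost surely, for all sufficiently large $J$,*
$$\sup_{t\in T}\ \sum_{j=1}^JY_j(t)\le\Gamma_\Lambda J.$$

*Proof.* The Hölder condition, or Taylor's formula if $s>1$, gives $|\int b^0d\nu|\le Cr_j^s$ for $\nu\in\mathcal N_j(t)$. So we may take $b^0=0$.

Define $Y_j^+$ as $Y_j$, but using balls of radius $(\Lambda+1)r_j$. If $\|t-t'\|\le r_J$, then $Y_j(t')\le Y_j^+(t)$ for $j\le J$. It is therefore enough to bound $\Sigma:=\sum_{j\le J}Y_j^+(t)$ at the $O(2^{Jd})$ points $t$ of an $r_J$-net of $T$.

Write $\zeta_j:=r_j\langle\omega\rangle$. Since $\xi$ has order $s$, every finitely supported signed measure $\nu$ satisfies
$$\operatorname{Var}\int\xi\,d\nu\le C\int|\hat\nu(\omega)|^2\langle\omega\rangle^{-2s-d}\,d\omega .$$
The measures and bumps occurring in $Y_j^+(t)$ satisfy

$$|\hat\nu|\le C\min\{1,\zeta_j^m\},\qquad|\hat\psi_{j,z}|\le Cr_j^{s+d}\min\{1,\zeta_j^{-s-d-1}\}.\tag{3.3}$$

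We also use that $\langle\omega\rangle^{-d}d\omega$ gives bounded mass to each shell $\{2^i\le\langle\omega\rangle<2^{i+1}\}$.

*Step 1. The mean.* Parametrize $\nu$ by $\alpha$ and by the three points, translated by $-t$ and divided by $r_j$. The parameters range over a bounded subset of $\mathbb R^{3d+1}$. If those of $\nu$ and $\nu'$ are at distance $\varepsilon$, then $|\hat\nu-\hat\nu'|\le C\varepsilon(1+\zeta_j)$. Choose $\gamma>0$ with $\gamma<s<m(1-\gamma)$. Interpolation with (3.3) yields
$$\operatorname{Var}\Big(r_j^{-s}\!\int\xi\,d(\nu-\nu')\Big)\le C\varepsilon^{2\gamma}\int\frac{(1+\zeta_j)^{2\gamma}\min\{1,\zeta_j^m\}^{2-2\gamma}}{\zeta_j^{2s}}\,\frac{d\omega}{\langle\omega\rangle^{d}}\le C\varepsilon^{2\gamma}.$$
The individual variances are bounded in the same way, and only boundedly many bumps occur. Dudley's entropy bound [1] gives $\mathbb EY_j^+(t)\le C$. Hence $\mathbb E\Sigma\le CJ$.

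*Step 2. Concentration.* The variable $\Sigma$ is the supremum of centered normal variables $\sum_{j\le J}\pm X_j$. Each $X_j$ is either some $r_j^{-s}\int\xi\,d\nu_j$ or some $W(\psi_{j,z_j})$. Treating the two kinds of terms separately, (3.3) bounds the variance of such a sum by
$$C\int\Big[\Big(\sum_{j\le J}\min\{\zeta_j^{m-s},\zeta_j^{-s}\}\Big)^2+\Big(\sum_{j\le J}\min\{\zeta_j^{s+d},\zeta_j^{-1}\}\Big)^2\Big]\frac{d\omega}{\langle\omega\rangle^d}.$$
Both inner sums are at most $C\min\{1,\zeta_J^{-\min\{s,1\}}\}$, so the integral is at most $CJ$. The Borell–TIS inequality [1] now gives
$$\mathbb P(\Sigma>\mathbb E\Sigma+uJ)\le e^{-u^2J/C}.$$
For large $u$ this remains summable in $J$ after multiplication by $2^{Jd}$. The Borel–Cantelli lemma finishes the proof. □

## 4. ALMOST EVERY OBJECTIVE

### 4.1. Prevalence of ENC

**Theorem 4.1.** *Let $\xi$ be $s$-rough, $0<s<2$, and let $b^0\in C(T)$. Almost surely on $\{\beta\in\mathcal B\}$, the pair $(c,\beta)$ is simple for almost every $c\in\mathcal C$.*

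*Proof.* Fix $\sigma$ with $\max\{1,s\}<\sigma<2$. For $b\in\mathcal B$, the optimal value $v(c)$ of $P(c,b)$ is finite and concave on $\mathcal C$, and minimizers are supergradients. By Alexandrov's theorem [22], almost every $c$ has a unique minimizer $x$ and a number $A>0$ such that

$$v(c+g)\ge v(c)+\langle g,x\rangle-A\|g\|^2\quad\text{for small }g.\tag{4.1}$$

By Fubini's theorem, almost surely on $\{\beta\in\mathcal B\}$, almost every $c$ satisfies both (4.1) and the conclusions of Corollary 3.1. It remains to show that then $|D|=n$.

Otherwise there is a unit vector $e$ orthogonal to all $a_t$, $t\in D$, and hence to $c$. We have $|\langle a_t,e\rangle|\le\ell\rho(t,D)$. By (3.2), for $\theta>0$ the point $x+\theta e$ violates the constraints by at most
$$\max_{\rho\ge0}\,(\theta\ell\rho-\kappa\rho^\sigma)=C\theta^{\sigma/(\sigma-1)}=o(\theta^2).$$
A convex combination with a Slater point gives a feasible point $x+\theta e+o(\theta^2)$. Testing the objective $c+g$, $g:=-\theta e/(2A)$, at this point yields
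$$v(c+g)\le v(c)+\langle g,x\rangle-\frac{\theta^2}{2A}+o(\theta^2).$$
Since $A\|g\|^2=\theta^2/(4A)$, this contradicts (4.1). □

A subset of a Banach space is *Haar null* if it lies in a Borel set all of whose translates are null for some Radon probability measure. Its complement is then called *prevalent* [14].

**Corollary 4.1.** *For every compact metric space $T$ and every continuous $a$, the pairs $(c,b)$ that are solvable, satisfy the Slater condition and are not simple form a Haar null subset of $\mathbb R^n\times C(T)$. If $T\subset\mathbb R^d$ is a convex body and $a$ is Lipschitz, the same holds in $\mathbb R^n\times C^\alpha(T)$ for $0<\alpha<2$.*

*Proof.* For the first assertion take $\pi:=a$. Compose a Matérn field of order $1$ on $\mathbb R^n$ with $\pi$, and add an independent centered Gaussian element with full support in $C(T)$. The Cameron–Martin space of the sum contains those of both summands contractively, so the sum is $1$-rough. For the second assertion take a Matérn field of order $s\in(\alpha,2)$. Its law is carried by a $\sigma$-compact subset of $C^\alpha(T)$.

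In both cases form the product with a standard normal law on $\mathbb R^n$. Theorem 4.1 applies to every translate, because $b^0$ is arbitrary. □

### 4.2. Upper bound on the tail of the Lipschitz modulus

For a compact set $K\subset\mathcal C$ and $M\ge1$, put
$$\Phi(L):=\int_K\mathbb P\big(\beta\in\mathcal B_M,\ \operatorname{lip}\mathcal F^*(c,\beta)>L\big)\,dc .$$

**Theorem 4.2.** *Let $\xi$ be $s$-rough, $0<s<2$. There is a constant $C$, independent of $b^0\in C(T)$, such that*
$$\Phi(L)\le C\,L^{s-2}\sqrt{\log L},\qquad L\ge2.$$

*Proof.* The idea is that a badly conditioned vertex produces a very small slack in a nearby projection problem. Fix $b\in\mathcal B_M$ and a small $\varepsilon>0$. Let $Z_\varepsilon(b)$ be the set of $c\in K$ such that $(c,b)$ is simple and $\varepsilon/2<w(D(c,b))\le\varepsilon$.

*Step 1. Passing to projections.* The objectives $c$ with $(c,b)$ simple form a countable disjoint union of open cones. On each cone the minimizer $x$ and the set $D=T_b(x)$ are constant. Define
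$$\Psi(c):=x-c+\sum_{t\in D}a_t .$$
This map is a translation on each cone. Since $p_b(\Psi(c))=x$ and $x$ determines the cone, $\Psi$ is injective and preserves volume.

By Lemma 2.1(i), a ball $B$, independent of $b$ and $\varepsilon$, contains all points within distance $1$ of $\Psi(Z_\varepsilon(b))$. Let $C_0\ge1$ bound the masses of the multipliers for $(f_y,b)$, for all $y\in B$ and $b\in\mathcal B_M$. Set
$$R:=3C_0\sqrt n\,\varepsilon,\qquad r:=\varepsilon/(4\ell),$$
and assume $R\le1$.

*Step 2. A small slack.* Take $y=\Psi(c)$ with $c\in Z_\varepsilon(b)$. Then $y-x=\sum_{t\in D}\lambda_ta_t$ with all $\lambda_t\ge1$. Choose a unit vector $e$ with $|\langle a_t,e\rangle|\le\varepsilon$ on $D$, and a coordinate vector $u$ with $|\langle u,e\rangle|\ge n^{-1/2}$. Put $y':=y+Ru$ and $x':=p_b(y')$. We claim that

$$b\notin S(f_{y'},r,2R^2).\tag{4.2}$$

Both $p_b$ and $\mathrm{id}-p_b$ are nonexpansive, and $\langle y'-x',x-x'\rangle\le0$. Therefore
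$$\sum_{t\in D}\lambda_t(b_t-\langle a_t,x'\rangle)=\langle y-x,x-x'\rangle\le\langle(y-x)-(y'-x'),x-x'\rangle\le R^2 .$$
So every $t\in D$ has slack at most $R^2$ at $x'$.

Suppose that (4.2) fails. Then each $t\in D$ has an index $t'\in T_b(x')$ with $\rho(t,t')<r$, and hence $\|a_t-a_{t'}\|\le\varepsilon/4$. From
$$\langle a_t,x'-x\rangle\le0\le\langle a_{t'},x'-x\rangle$$
we get $|\langle a_t,x'-x\rangle|\le\frac\varepsilon4\|x'-x\|$ for all $t\in D$. As $w(D)>\varepsilon/2$, it follows that $x'=x$.

Both $y-x$ and $y'-x$ are now nonnegative combinations of the $a_t$, $t\in D$, of total weight at most $C_0$. Consequently
$$3C_0\varepsilon\le|\langle y'-y,e\rangle|\le2C_0\varepsilon,$$
which is impossible. This proves (4.2).

*Step 3. Integration.* There are $n$ choices of $u$, so
$$\operatorname{vol}Z_\varepsilon(b)\le n\operatorname{vol}\{y'\in B\mid b\notin S(f_{y'},r,2R^2)\}.$$
Fubini's theorem and Theorem 3.1 give
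$$\mathbb E\big[\mathbf 1_{\mathcal B_M}(\beta)\operatorname{vol}Z_\varepsilon(\beta)\big]\le C\varepsilon^{2-s}\sqrt{\log(1/\varepsilon)}.$$
For large $L$, sum over $\varepsilon=2^{-i}/L$, $i\ge0$, and use Theorem 4.1 and Lemma 2.2. The remaining values of $L$ are absorbed in the constant. □

In particular, on $K\times\mathcal B_M$ the modulus has finite moments of every positive order below $2-s$. Its mean is finite when $s<1$.

### 4.3. Lower bound on the tail of the Lipschitz modulus

The exponent is already attained in the convex minorant model mentioned in the introduction.

**Proposition 4.1.** *Let $T=[-1,1]$, $a_t=(1,t)$, $b^0=0$, and let $\xi$ have order $s\in(0,2)$. For $M=13$ and $K=\{-\lambda(1,u)\mid1\le\lambda\le2,\ |u|\le\frac12\}$ we have $\Phi(L)=L^{s-2+o(1)}$ as $L\to\infty$.*

*Proof.* Only the lower bound needs proof. Note that $\|b\|_\infty\le12$ implies $b\in\mathcal B_{13}$. For a slope $y\in\mathbb R$ let
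$$g_{b,y}(t):=b_t-yt-\min_{t'}(b_{t'}-yt').$$
Let $I_b(y)$ be the zero set of this function and $\iota_b(y):=\min I_b(y)$. The function $\iota_b$ is nondecreasing.

If $u$ is interior to the convex hull of $I_b(y)$, the objective $-\lambda(1,u)$ has a minimizer with active set $I_b(y)$. By Theorem 4.1, almost surely $|I_\beta(y)|\le2$ for all $y$.

Let $N_j(b)$ count the $y\in[0,1]$ for which $I_b(y)$ consists of two points of $[-\frac12,\frac12]$ at a distance between $r_j$ and $5r_j$. Set $N_j(b):=0$ if $\|b\|_\infty>12$. Since $w(\{t,t'\})\le|t-t'|$,

$$\Phi(L)\ge r_j\,\mathbb EN_j(\beta)\quad\text{whenever }5Lr_j<1.\tag{4.3}$$

*Step 1. Near ties.* Write $r=r_j$. Let $E(y,\tau)$ be the set of $b$ with $\|b\|_\infty\le12$ for which there are $t,t'\in[-\frac12,\frac12]$ such that
$$t\in I_b(y),\qquad r\le t'-t\le5r,\qquad g_{b,y}(t')\le\tau r.$$
Put $U_\tau:=\{y\in[0,1]\mid\beta\in E(y,\tau)\}$. If $y\in U_\tau$ and $\tau>0$, then at slope $y+4\tau$ the point $t'$ gives a smaller value than every point up to $t+r/2$. Hence

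$$\iota_\beta(y+4\tau)-\iota_\beta(y)\ge r/2.\tag{4.4}$$

Integration in $y$ gives $\operatorname{vol}U_\tau\le16\tau/r$.

As $\tau\downarrow0$, the compact sets $U_\tau$ decrease to $U_0$, which almost surely has $N_j(\beta)$ points. Since $\iota_\beta$ has one-sided limits, (4.4) shows that for small $\tau$ each interval $[y,y+4\tau]$, $y\in U_\tau$, meets $U_0$. Thus $\operatorname{vol}U_\tau\le4\tau N_j(\beta)$ for small $\tau$. The reverse Fatou lemma yields

$$4\,\mathbb EN_j(\beta)\ge\limsup_{\tau\downarrow0}\frac1\tau\int_0^1\mathbb P(\beta\in E(y,\tau))\,dy.\tag{4.5}$$

*Step 2. Choice of a scale.* The event $A:=\{\max_t|\beta_t-10|t||<1\}$ has positive probability. On $A$ we have $\|\beta\|_\infty<11$ and $|\iota_\beta(y)|\le\frac14$ for $y\in[0,1]$.

Take $\Lambda=4$, fix $\gamma\in(0,1)$, and put $\Gamma:=2\Gamma_\Lambda/\gamma$. By Lemma 3.2, with probability tending to one as $J\to\infty$, every $t$ has some $j\in[J,\lceil(1+\gamma)J\rceil]$ with $Y_j(t)\le\Gamma$. Hence, for large $J$, some deterministic $j$ in this range satisfies

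$$\int_0^1\mathbb P(A_y)\,dy\ge\frac{\mathbb P(A)}{4J},\qquad A_y:=A\cap\{Y_j(\iota_\beta(y))\le\Gamma\}.\tag{4.6}$$

*Step 3. Insertion of a bump.* Fix $y$, and let $z(b)$ be the first point of $G_j$ not smaller than $\iota_b(y)+2r$. On $A_y$ write $t=\iota_\beta(y)$, $z=z(\beta)$ and $g=g_{\beta,y}$. The measure $\frac12\delta_z+\frac12\delta_{2t-z}-\delta_t$ lies in $\mathcal N_j(t)$, so $g(z)\le2\Gamma r^s$. Thus
$$\theta_0:=\max\{\theta\mid g-\theta\psi_{j,z}\ge0\}\in[0,2\Gamma],$$
and $g-\theta_0\psi_{j,z}$ vanishes somewhere on the support of the bump.

For large $J$, small $\tau$ and $\theta\in[\theta_0-\tau r^{1-s},\theta_0]$, the function $\beta-\theta\psi_{j,z}$ therefore belongs to
$$E_z:=\{b\in E(y,\tau)\mid z(b)=z\}.$$
By (2.3), for each $z\in G_j$,
$$\tau r^{1-s}\,\mathbb P(A_y,\ z(\beta)=z)\le\int_{-1}^{2\Gamma}\mathbb P\big(|W(\psi_{j,z})|\le\Gamma,\ \beta-\theta\psi_{j,z}\in E_z\big)\,d\theta\le C_\gamma\,\mathbb P(\beta\in E_z).$$
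The sets $E_z$ are disjoint. Summing over $z$ and using (4.5) and (4.6), we get $\mathbb EN_j(\beta)\ge r_j^{1-s}/(C_\gamma J)$.

Choose the least $J$ with $2^J>5L$. Then (4.3) gives $\Phi(L)\ge L^{-(2-s)(1+\gamma)}/(C_\gamma\log L)$ for large $L$. Since $\gamma$ is arbitrary, the proof is complete. □

## 5. A PRESCRIBED OBJECTIVE

For a fixed objective Alexandrov's theorem is of no use. Instead we observe that, if $-c$ is a combination of $k<n$ vectors $a_{t_i}$, then the tuple $(t_1,\dots,t_k)$ solves a system of equations. We shall prove that the support of the multiplier avoids every prescribed thin set.

Throughout this section $T\subset\mathbb R^d$, $\xi$ has order $s\in(0,2)$, and $b^0\in C^s$. Submanifolds are embedded, have no boundary, and may have dimension zero.

Call $Z\subset X$ *porous in $X$* if for each $t\in Z$ there is $\kappa>0$ such that, for all small $r>0$, some $p\in X$ satisfies $\|p-t\|\le r$ and $\operatorname{dist}(p,Z)\ge\kappa r$. A smooth hypersurface of a manifold is porous in that manifold. The boundary of a convex body is porous in the body.

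**Proposition 5.1.** *Let $a$ be of class $C^2$ near $T$, and let $c\in\mathcal C$. Let $X_1,\dots,X_k\subset T$ be smooth submanifolds, or arbitrary subsets if $s<1$. Let $Z$ be porous in $X:=X_1\times\dots\times X_k$. Then, almost surely on $\{\beta\in\mathcal B\}$, the set $D(c,\beta)$ has no enumeration without repetitions $(t_1,\dots,t_k)\in Z$.*

*Proof.* We first show that a sample can be moved cheaply to a configuration at distance about $r_j$ from $Z$ for only finitely many $j$. We then show that a configuration lying in $Z$ can be so moved for infinitely many $j$.

*Step 1. Counting.* Fix $\Lambda$ and $\kappa=1/\Lambda$ as in Section 3.2. Consider the pairs $(j,z)$ with $z=(z_1,\dots,z_k)\in G_j^k$ and

$$\kappa r_j/2\le\operatorname{dist}(z,Z)\le2r_j.\tag{5.1}$$

Let $E_{j,z}$ be the set of $b\in\mathcal B$ such that every multiplier for $(c,b)$ gives positive mass to each ball $\overline B_{\kappa r_j/8}(z_i)$.

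Suppose that $b\in E_{j,z}$ has a unique multiplier. Then some $t'\in D(c,b)^k$ satisfies
$$\|t'-z\|\le\kappa r_j/8,\qquad\kappa r_j/4\le\operatorname{dist}(t',Z)\le3r_j.$$
There are at most $n^k$ tuples $t'$. Each is compatible with boundedly many $j$, and for each $j$ with boundedly many $z$. By Lemma 3.1,
$$\sum_{j,z}\mathbb P(\beta\in E_{j,z})<\infty.$$
Put $h_{j,z}:=\sum_i\psi_{j,z_i}$. These functions are bounded in $H$. So (2.3) and the Borel–Cantelli lemma give the following. Almost surely, for all integers $\Lambda\ge2$ and $\Gamma,\Theta\ge1$, only finitely many pairs $(j,z)$ satisfy (5.1) together with

$$|W(h_{j,z})|\le\Gamma,\qquad\beta-\Theta h_{j,z}\in E_{j,z}.\tag{5.2}$$

Fix a sample $b=\beta\in\mathcal B$ with this property. We may also assume that its multiplier is unique and that Lemma 3.2 holds for all $\Lambda$. Suppose, for a contradiction, that the multiplier is $\sum_i\lambda_i\delta_{t_i}$, with distinct $t_i$, positive $\lambda_i$, and $t=(t_1,\dots,t_k)\in Z$.

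*Step 2. Construction of the perturbations.* Put
$$\lambda:=\sum_i\lambda_i,\qquad\varepsilon:=\min_i\lambda_i/\lambda,\qquad\alpha:=1-\varepsilon/2 .$$
For each large $j$, porosity provides $p=(p_i)\in X$ with $\|p-t\|\le r_j$ and $\operatorname{dist}(p,Z)\ge\kappa_0r_j$. Here $\kappa_0>0$ does not depend on $j$.

If $s<1$, put $q_i:=t_i$. If $s\ge1$, take a local parametrization $F_i$ of $X_i$ with $F_i(0)=t_i$, write $p_i=F_i(v_i)$, and put
$$q_i:=F_i\big(-\alpha v_i/(1-\alpha)\big).$$
In both cases $\|q_i-t_i\|=O(r_j)$ and $\|\alpha p_i+(1-\alpha)q_i-t_i\|=O(r_j^m)$. Fix $\Lambda\ge1/\kappa_0$ so large that, for all large $j$,
$$\nu_i:=\alpha\delta_{p_i}+(1-\alpha)\delta_{q_i}-\delta_{t_i}\in\mathcal N_j(t_i).$$
Since $a$ is $C^2$ and $m>s$,

$$\int a\,d\nu_i=O(r_j^m)=o(r_j^s).\tag{5.3}$$

Choose integers $\Gamma\ge2k\Gamma_\Lambda$ and $\Theta>2\Gamma/\varepsilon$. By Lemma 3.2, infinitely many $j$ satisfy $\sum_iY_j(t_i)\le\Gamma$. From now on $j$ tends to infinity along these values.

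Choose $z_i\in G_j$ within $\kappa r_j/16$ of $p_i$. Then (5.1) holds, $|W(h_{j,z})|\le\Gamma$, and $h_{j,z}(p_i)\ge r_j^s$. Put $b':=b-\Theta h_{j,z}$. As $b'\to b$, we have $b'\in\mathcal B$ for large $j$. It remains to show that $b'\in E_{j,z}$ for large $j$, since this contradicts Step 1.

*Step 3. Every bump becomes active.* Let $x$ solve $P(c,b)$. Let $x'$ and $\mu'$ be a solution and a multiplier of $P(c,b')$. By Lemma 2.1(i), $x'$ stays bounded. Its feasibility at $p_i$ and $q_i$, together with (5.3), gives
$$\langle a_{t_i},x'\rangle\le\alpha b'_{p_i}+(1-\alpha)b'_{q_i}+o(r_j^s)\le b_{t_i}+\int b\,d\nu_i-\alpha\Theta r_j^s+o(r_j^s).$$
Consequently

$$\langle c,x'-x\rangle=\sum_i\lambda_i(b_{t_i}-\langle a_{t_i},x'\rangle)\ge\lambda\,(\alpha\Theta-\Gamma-o(1))\,r_j^s.\tag{5.4}$$

On the other hand, (2.1) for $\mu'$ gives

$$\langle c,x'-x\rangle=\int\langle a,x-x'\rangle\,d\mu'\le\int(b-b')\,d\mu'=\Theta\int h_{j,z}\,d\mu'.\tag{5.5}$$

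By Lemma 2.1(iii), the $\mu'$-mass of $\overline B_{\kappa r_j/8}(z_i)$ is at most $\lambda_i+o(1)$. Suppose that one of these masses is zero for infinitely many $j$. For those $j$, the right side of (5.5) is at most $\Theta\lambda(1-\varepsilon+o(1))r_j^s$. Comparison with (5.4) gives $\varepsilon\Theta/2\le\Gamma$, contrary to the choice of $\Theta$. So (5.2) holds for infinitely many pairs. □

**Theorem 5.1.** *Let $\xi$ have order $s\in(0,2)$, let $b^0\in C^s$, and let $a$ be real analytic near $T$. Let $\mathcal X$ be a countable family of connected real analytic submanifolds contained in $T$, and fix $c\in\mathcal C$. Almost surely on $\{\beta\in\mathcal B\}$, the pair $(c,\beta)$ is simple provided that*

(i) *$D(c,\beta)$ is contained in the union of $\mathcal X$, and*

(ii) *$D(c,\beta)$ meets some $X_1\in\mathcal X$ such that $c$ and the vectors $a_t$, $t\in X_1$, span $\mathbb R^n$.*

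*Proof.* By Corollary 3.1 it suffices to exclude $|D(c,\beta)|=k$ with $1\le k<n$. Fix $X_1,\dots,X_k\in\mathcal X$, with $X_1$ as in (ii). There are countably many such choices. Suppose that $D(c,\beta)$ is enumerated by $(t_1,\dots,t_k)\in X:=\prod_iX_i$.

For $u\in X$, let $\Delta(u)$ be the Gram determinant of $c,a_{u_1},\dots,a_{u_k}$. This is an analytic function on the connected manifold $X$, and it vanishes at $(t_1,\dots,t_k)$.

We claim that $\Delta\not\equiv0$. Suppose otherwise, and let $V:=\operatorname{span}\{a_{t_1},\dots,a_{t_k}\}$, which contains $c$. For $u\in X_1$ near $t_1$, the vectors $a_u,a_{t_2},\dots,a_{t_k}$ are independent, so $-c$ is a combination of them. The coefficient of $a_u$ is close to the positive mass of the multiplier at $t_1$. Hence $a_u\in V$. By analytic continuation this holds for all $u\in X_1$. Then (ii) gives $V=\mathbb R^n$, which is impossible because $k<n$.

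The zero set of a nonzero analytic function on $X$ is covered by countably many smooth hypersurfaces. Indeed, at each zero some partial derivative in a chart, possibly of order zero, vanishes and has nonzero gradient. Proposition 5.1, applied to each hypersurface, shows that the event under consideration is null. □

**Corollary 5.1.** *Let $\xi$, $b^0$ and $a$ be as in Theorem 5.1. Suppose that $T$ is a compact connected real analytic submanifold, or that $T$ is a convex body and $s<1$. Then, for every nonzero $c\in\mathcal C$, the pair $(c,\beta)$ is simple almost surely on $\{\beta\in\mathcal B\}$.*

*Proof.* The vectors $a_t$ span $\mathbb R^n$ because $\mathcal C\ne\emptyset$, and $D(c,\beta)\ne\emptyset$ because $c\ne0$. In the first case take $\mathcal X=\{T\}$. In the second take $\mathcal X=\{\operatorname{int}T\}$. Condition (i) then holds almost surely, by Proposition 5.1 with $Z=\partial T\times T^{k-1}$, $k\le n$. □

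## 6. FINAL COMMENTS AND FURTHER RESEARCH

### 6.1. Tchebycheff approximation

Let $\Omega\subset\mathbb R^d$ be compact, and let $\mathcal V\subset C(\Omega)$ have basis $f_1,\dots,f_N$. Best uniform approximation of $h\in C(\Omega)$ from $\mathcal V$ is the problem

$$\operatorname{Inf}\ x_{N+1}\quad\text{s.t.}\quad\pm\Big(\sum_{i=1}^Nx_if_i(t)-h(t)\Big)\le x_{N+1},\quad t\in\Omega.\tag{6.1}$$

Proposition 5.1 of [8] derives ENC for (6.1) from the Haar condition on an interval. For rough random functions that condition can be dropped.

**Theorem 6.1.** *Let $f_1,\dots,f_N$ be real analytic near $\Omega$. Let $h=h^0+\xi$, where $\xi$ has order $s\in(0,2)$ and $h^0\in C^s$. Assume that either*

(a) *$\Omega$ is a compact connected real analytic submanifold of positive dimension, without boundary, or*

(b) *$\Omega$ is a convex body and $s<1$.*

*Then, almost surely, (6.1) is simple. In particular:*

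- *$h$ has a strongly unique best approximation;*
- *the absolute error attains its maximum at exactly $N+1$ points;*
- *the best approximation operator is single-valued and Lipschitz on a neighborhood of $h$ in $C(\Omega)$.*

*If $\Omega$ is a ball or a full-dimensional convex polytope, then for every $s\in(0,2)$ the same conclusions hold almost surely on the event that the optimal error on $\Omega$ exceeds the optimal error on $\partial\Omega$.*

*Proof.* The two halves of (6.1) share the same noise, so we localize before applying Theorem 5.1.

*Step 1. Auxiliary problems.* Let $O_+$ and $O_-$ be finite unions of open rational balls, with $\overline O_+\cap\overline O_-=\emptyset$. Put $O:=O_+\cup O_-$, and let $\sigma:=\pm1$ on $\overline O_\pm$. For an integer $q\ge1$, minimize $x_{N+1}$ subject to
$$\sigma(t)\sum_ix_if_i(t)-x_{N+1}\le\sigma(t)h(t)\quad(t\in\Omega\cap\overline O),\qquad\pm x_i\le q+\gamma_{i,\pm}\quad(i\le N+1).$$
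The $\gamma_{i,\pm}$ are standard normal variables, independent of each other and of $\xi$. We index the last constraints by isolated points outside $\Omega$.

The function $\sigma$ extends to a test function, and $\sigma^2=1$ on $\overline O$. Hence the right-hand side is a field of order $s$ plus a function of class $C^s$. The coefficients are analytic near the index set $T$, and $\mathcal C=\mathbb R^{N+1}$.

Let $\mathcal X$ consist of the connected components of the sets $X\cap O$. Here $X=\Omega$ in case (a) and $X=\operatorname{int}\Omega$ in case (b). For a polytope, $X$ ranges over the relative interiors of its faces, including $\Omega$ itself. For a ball, it ranges over the interior and the boundary sphere. There are countably many auxiliary problems, so the results of Section 5 hold almost surely for all of them at once.

*Step 2. Choice of an auxiliary problem.* Almost surely $h\notin\mathcal V$, since $\xi$ has full support in the infinite-dimensional space $C(\Omega)$. Let $x$ solve (6.1). The sets of points active for the two signs are compact and disjoint. Choose $O_\pm$ containing them, and take $q$ so large that the bounds on the $x_i$ are inactive.

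The auxiliary problem satisfies the Slater condition and has the same active constraints at $x$ as (6.1). So $x$ solves it, and the support $D$ of its multiplier is a nonempty subset of $\Omega\cap O$.

*Step 3. Verification of (i) and (ii).* Condition (i) of Theorem 5.1 is clear, except in case (b). There it follows from Proposition 5.1, because $(\partial\Omega\cap O)\times T^{k-1}$ is porous in $T^k$.

Next, $D$ meets a member $X_1$ of $\mathcal X$ that is open in $\Omega$. In cases (a) and (b) all members are open. In the last case, a multiplier carried by $\partial\Omega$ would show that $x$ also solves the approximation problem on $\partial\Omega$, which is excluded.

Let $e$ be orthogonal to the objective and to all coefficient vectors indexed by $X_1$. Then $e_{N+1}=0$ and $\sum_ie_if_i=0$ on $X_1$. By analyticity this identity holds on $\Omega$, so $e=0$. This is (ii).

The auxiliary problem is therefore simple, and so is (6.1). Lemma 2.2 gives the remaining assertions. □

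Case (a) includes spherical polynomials and multivariate trigonometric polynomials of every degree.

### 6.2. More about the hypotheses

**Example 6.1** (smoothness two). Let $T=[-1,1]$, $a_t=(1,t)$ and $b^0_t=t^2$. Every $b$ close to $b^0$ in $C^{1,1}$ is strictly convex. Each feasible point then has at most one active index, so ENC fails for every objective. Thus Corollary 4.1 is false in $C^{1,1}$ and in $C^2$.

For approximation, let $\Omega$ be the unit sphere of $\mathbb R^3$, $\mathcal V$ the space of linear forms, and $h^0(t)=t_3^2$. Evaluation at and near the poles shows that $0$ is the only best approximation. For $h$ close to $h^0$ in $C^2$, every optimal error function is $C^2$-close to $t_3^2$. It therefore has at most two extremal points, whereas ENC requires four.

A Matérn field of order $s>2$ lies in any given $C^2$-ball around zero with positive probability. So Theorems 4.1, 5.1 and 6.1 are false for every $s>2$.

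**Example 6.2** (the mean). With $T$ and $a$ as above, take $c=-(1,0)$ and $b^0_t=|t|^\alpha$, where $0<\alpha<s<2$. A Matérn field of order $s$ has small $C^\alpha$ norm with positive probability. On that event
$$\beta_t-\beta_0-yt\ge\tfrac12|t|^\alpha,$$
with $y=0$ if $\alpha\le1$ and $y=\xi'(0)$ otherwise. The point $(\beta_0,y)$ is then optimal, with a single active index. Hence the exponent in the hypothesis $b^0\in C^s$ of Theorem 5.1 cannot be lowered.

**Example 6.3** (the boundary). Approximate $h^0(t)=(1-t_2)\cos2\pi t_1$ on $[0,1]^2$ by affine functions. Let $h$ be close to $h^0$ in the usual $C^1$ norm. Its best affine approximation $v(t_1)$ on the side $t_2=0$ is close to zero. For small $|\theta|$, the function $|h-v-\theta t_2|$ decreases in $t_2$ near the three extremal points of $h^0$, and stays below its maximum elsewhere. So all these functions $v+\theta t_2$ are best approximations on the square. For $s>1$ this event has positive probability, so the restriction in the last part of Theorem 6.1 cannot be removed.

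### 6.3. Open questions

The following points are not settled here.

- In the Hölder scale, Corollary 4.1 and Example 6.1 locate the threshold exactly. For Gaussian fields, the critical order $s=2$ remains open.
- We do not know whether the factor $\sqrt{\log L}$ in Theorem 4.2 is needed.
- For a prescribed objective our results are qualitative. The tail of the Lipschitz modulus in the setting of Theorem 6.1 remains to be determined.
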